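# A Logarithmic No-Go Theorem for Parameter-Shift Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

*Parameter-shift rules* compute the exact gradient of a gate $e^{i\theta H}$ by running it at several shifted parameter values. Koch proved that four terms are needed if $H$ has eigenvalues $-\lambda,0,\lambda$, and left open how to extend this no-go theorem to arbitrary gates.

First, we give such an extension. We prove that every exact shift rule for a gate with $d$ distinct eigenvalues uses at least $\lceil\log_2 d\rceil$ different non-zero shift magnitudes. Hence, a symmetric rule has at least $2\lceil\log_2 d\rceil$ terms. Both bounds are attained for every $d\ge2$. Concretely, we construct gates with $2^n$ eigenvalues and a $2n$-term shift rule, for which the standard frequency-based rule has $3^n-1$ terms. Without symmetry, our upper and lower bounds on the number of terms differ by at most a factor of two.

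Secondly, we answer Koch's question of whether one can beat the product rule, which spends two terms on each parametrised spider of a ZX diagram. We show that some two-qubit gate needs three spiders but has a four-term shift rule. If the shifts may be replaced by arbitrary unitaries that are diagonal in an eigenbasis of $H$, then $2n$ terms can suffice for a gate that needs $2^n-1$ spiders. This is the largest possible saving for symmetric recipes of this kind.

## 1 Introduction

Hybrid quantum-classical algorithms train a parametrised circuit with the help of a classical optimiser. If the optimiser is gradient-based, the quantum device has to supply derivatives of expectation values. A popular way to obtain them is a *parameter-shift rule*, which writes the derivative as a linear combination of expectation values at shifted parameters. Each term is a separate circuit, so one would like to use as few terms as possible.

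Two terms suffice if the generator of the gate has two eigenvalues [1, 2], and four suffice for eigenvalues $-\lambda,0,\lambda$ [3]. In general, a gate with $R$ distinct positive eigenvalue differences has a rule with $2R$ terms [4, 5]. Much less is known about lower bounds on the number of terms. Anselmetti et al. [3] conjectured that their four-term rule is optimal, and Koch [6] proved this in his study of gradient recipes in the ZXW-calculus.

Koch's work raises two further questions [6, Sections 4.2.3 and 6.2]. First, is there a no-go theorem for arbitrary gates? His proof solves a small polynomial system for one example gate and transfers the result to gates with the same eigenvalues. Secondly, he observed that the known rules are no shorter than the product rule applied to the parametrised spiders of a ZX diagram. Is this always the case?

This paper addresses both questions. Our main tool is an algebraic variety associated with a shift rule, in which different eigenvalues must lie on different components.

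### 1.1 Main Contributions

Throughout, rules are exact and $d$ is the number of distinct eigenvalues of the generator. A *diagonal recipe* is a shift rule in which the shifts may be replaced by any unitaries that commute with the generator and with each other. Regarding the first question, we contribute the following:

- We prove that every shift rule uses at least $\lceil\log_2d\rceil$ non-zero shift magnitudes, and that every symmetric diagonal recipe has at least $2\lceil\log_2d\rceil$ terms (Theorem 3.3). To our knowledge, this is the first lower bound on the number of terms that grows with $d$ and holds for all spectra.
- We show that shift rules attain both bounds for every $d\ge2$ (Theorem 4.1 and Corollary 4.2).
- Without symmetry, we prove that an $m$-term diagonal recipe forces $d\le\binom{2\lfloor m/2\rfloor}{\lfloor m/2\rfloor}$ (Theorem 3.5). The case $m=3$ contains Koch's no-go theorem, and a diagonal recipe attains the bound for $m=4$ (Fact 3.6).

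Regarding the second question:

- We construct $n$-qubit gates that need $2^n-1$ parametrised spiders but have a symmetric diagonal recipe with $2n$ terms. No gate with such a recipe needs more spiders (Theorem 5.3).
- We prove that a shift rule can be shorter than the product rule for every ZX representation of a gate (Theorem 5.4).

### 1.2 Structure of this Paper

Section 2 fixes definitions and collects the results we rely on. We prove the lower bounds in Section 3 and construct matching gates in Section 4. Section 5 compares recipes with the product rule, and Section 6 discusses limitations and open problems. Two longer proofs are deferred to the appendix.

## 2 Background

In this section we introduce gradient recipes and parametrised spiders. We also state the two facts from algebraic geometry that we need.

### 2.1 Gradient Recipes

A *gate* is a family $U(\theta)=e^{i\theta H}$, where $H$ is a Hermitian matrix. Its *frequencies* are the differences of eigenvalues of $H$. As in [6], we write $\mathrm{doubled}(V)=V\otimes\overline V$ and $C(\theta)=\mathrm{doubled}(U(\theta))$. The expectation value of a circuit containing the gate once is linear in $C(\theta)$, so it is $C$ that we have to differentiate.

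**Definition 2.1.** An $m$-term *diagonal recipe* consists of real numbers $\xi_1,\dots,\xi_m$ and unitaries $V_1,\dots,V_m$, commuting with $H$ and with each other, such that
$$C'(\theta)=\sum_{j=1}^m\xi_j\,\mathrm{doubled}(V_jU(\theta))\qquad\text{for all }\theta .$$
It is a *shift rule* if $V_j=U(\alpha_j)$ for real shifts $\alpha_j$. It is *symmetric* if its terms can be grouped into pairs $(\xi,V)$, $(-\xi,V^\dagger)$.

The first-derivative rules in [1–4, 6] are symmetric. Diagonal recipes also include the commutative generator decompositions of Izmaylov et al. [7].

Choose a joint orthonormal eigenbasis $|a\rangle$, with $H|a\rangle=\lambda_a|a\rangle$ and $V_j|a\rangle=u_j(a)|a\rangle$.

**Lemma 2.2.** *The equation in Definition 2.1 holds iff for all $a,b$*
$$\sum_{j=1}^m\xi_j\,u_j(a)\overline{u_j(b)}=i(\lambda_a-\lambda_b).\tag{1}$$
*For $n$ symmetric pairs with $u_j(a)=e^{i\phi_j(a)}$, this reads*
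$$\sum_{j=1}^n2\xi_j\sin\big(\phi_j(a)-\phi_j(b)\big)=\lambda_a-\lambda_b.\tag{2}$$

*Proof.* All doubled matrices are diagonal in the basis $|a\rangle\otimes\overline{|b\rangle}$, and the corresponding entry of $C(\theta)$ is $e^{i(\lambda_a-\lambda_b)\theta}$. Compare entries and cancel this factor. ∎

Conversely, any solution of (1) with real $\xi_j,\lambda_a$ and $|u_j(a)|=1$ defines a diagonal gate and a recipe for it. Shift rules are the case $\phi_j(a)=\alpha_j\lambda_a$.

### 2.2 Parametrised Spiders

We only need one property of the ZX-calculus. A spider with phase $f(\theta)$ is a tensor of the form $A+e^{if(\theta)}B$ with constant $A,B$, and a diagram is linear in each of its spiders. Thus, if a diagram with $s$ parametrised spiders represents $U(\theta)$ up to a scalar $g(\theta)$, then
$$U(\theta)=g(\theta)\sum_{x\in\{0,1\}^s}M_x\prod_{j=1}^s e^{ix_jf_j(\theta)}\tag{3}$$
for constant matrices $M_x$. We write $s(H)$ for the least number of parametrised spiders in such a diagram, allowing arbitrary functions $g$ and $f_j$.

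Koch gives a diagram with one spider per distinct non-zero eigenvalue [6, Section 4.1.2]. Moving one eigenvalue to zero only changes the scalar, so
$$s(H)\le d-1.\tag{4}$$
The *product rule* applies the two-term shift rule to each parametrised spider separately [6, 8]. Hence, it has at least $2s(H)$ terms, whichever diagram we choose.

### 2.3 Complex Varieties

**Theorem 2.3** (Bézout's inequality [9, Example 12.3.1]). *The intersection of irreducible varieties $X_1,\dots,X_k\subseteq\mathbb C^N$ has at most $\deg X_1\cdots\deg X_k$ irreducible components.*

Affine subspaces have degree 1 and quadrics have degree 2. The curve $\{(t,t^2,\dots,t^r)\}$ has degree $r$. The Segre variety $\{(v,w,(v_iw_j)_{i,j}):v,w\in\mathbb C^\ell\}$ has degree $\binom{2\ell}{\ell}$.

**Theorem 2.4** ([10, §6]). *Any two distinct points of an irreducible variety lie on an irreducible curve contained in it.*

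The normalisation of an irreducible affine curve is a compact Riemann surface with finitely many points removed. Polynomial functions on the curve extend meromorphically to this surface.

## 3 A No-Go Theorem for Arbitrary Gates

We now turn to lower bounds. Note that counting frequencies is not enough. For small $c>0$, the equation $\sin\omega=c\,\omega$ has many solutions, so two terms can be exact on arbitrarily many frequencies. We have to use the fact that the frequencies of a gate are *all* the differences of one set.

### 3.1 From Recipes to Varieties

Fix a diagonal recipe and $d$ basis vectors $a=1,\dots,d$ with distinct eigenvalues. Write $u(a)=(u_1(a),\dots,u_m(a))$ and consider the points
$$p_a=\big(u(a),\overline{u(a)},\lambda_a\big)\in\mathbb C^m\times\mathbb C^m\times\mathbb C .$$
We denote the coordinates of this space by $(x,y,t)$. Let $E$ be the complex affine hull of $p_1,\dots,p_d$, and define
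$$X=\{p\in E:\ x_j(p)\,y_j(p)=1\text{ for }j=1,\dots,m\}.$$
All $p_a$ lie in $X$. The main observation is that the eigenvalue coordinate $t$ cannot vary along a component of $X$.

**Lemma 3.1.** *Let $Y$ be an irreducible variety, let $x_1,\dots,x_m,t$ be polynomial functions on $Y$ with no $x_j$ vanishing anywhere, and let $P$ be a non-constant polynomial. If*
$$\sum_{j=1}^m\xi_j\frac{x_j(p)}{x_j(q)}=P\big(t(p)-t(q)\big)\qquad\text{for all }p,q\in Y,$$
*then $t$ is constant on $Y$.*

*Proof.* Suppose not. By Theorem 2.4, $t$ is non-constant on an irreducible curve in $Y$. Pass to the associated compact Riemann surface. There, $t$ has a pole of some order $e\ge1$. Let $z$ be a local coordinate centred at this pole, so that $t(z)\sim cz^{-e}$ with $c\neq0$.

We apply the identity to the points with coordinates $z$ and $2z$, and let $z\to0$. If $x_j$ has order $e_j\in\mathbb Z$ at $z=0$, then $x_j(z)/x_j(2z)\to2^{-e_j}$. Thus, the left-hand side stays bounded. However,
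$$t(z)-t(2z)\sim c(1-2^{-e})z^{-e},$$
so the right-hand side is unbounded. This is a contradiction. ∎

**Lemma 3.2.** *The variety $X$ has at least $d$ irreducible components.*

*Proof.* Consider the equation
$$\sum_{j=1}^m\xi_j\,x_j(p)\,y_j(q)=i\big(t(p)-t(q)\big).\tag{5}$$
By (1), it holds for all pairs $(p,q)=(p_a,p_b)$. Both sides are affine in $p$ for fixed $q$, and affine in $q$ for fixed $p$. Hence, it holds for all $p,q\in E$.

On $X$ we have $y_j=1/x_j$, so Lemma 3.1 shows that $t$ is constant on each component. Since the values $t(p_a)=\lambda_a$ are distinct, no component contains two of the points $p_a$. ∎

### 3.2 The Lower Bound

It remains to count components, which gives our main result.

**Theorem 3.3** (General No-Go Theorem). *Consider a diagonal recipe for a gate with $d$ distinct eigenvalues. Let $k$ be the number of distinct sets $\{V_j,V_j^\dagger\}$ with $V_j\ne I$. Then $d\le2^k$. In particular:*

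1. *Every shift rule uses at least $\lceil\log_2d\rceil$ distinct non-zero values $|\alpha_j|$.*
2. *Every symmetric diagonal recipe has at least $2\lceil\log_2d\rceil$ terms.*

*Proof.* Affine relations satisfied by all $p_a$ hold throughout $E$. Thus, on $E$ we have:

- $x_j=y_j=1$ if $V_j=I$;
- $(x_l,y_l)=(x_j,y_j)$ if $V_l=V_j$;
- $(x_l,y_l)=(y_j,x_j)$ if $V_l=V_j^\dagger$.

Therefore, $X$ is the intersection of $E$ with only $k$ of the quadrics $x_jy_j=1$. By Theorem 2.3 it has at most $2^k$ components, and Lemma 3.2 gives $d\le2^k$. The first claim follows since $U(-\alpha)=U(\alpha)^\dagger$. The second follows since $2n$ symmetric terms have $k\le n$. ∎

Earlier optimality results are of a different kind. Theis [11] determines the least cost $\sum_j|\xi_j|$ of a shift rule, which governs the number of shots. Hubregtsen et al. [12] rule out one-sided two-term rules. Izmaylov et al. [7] observe that their decompositions need $2\log_2d$ terms in the best case. Theorem 3.3 shows that no symmetric diagonal recipe improves on this best case.

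**Remark 3.4.** The bound cannot be circumvented by a limit of approximate rules with bounded cost. Fix a gate with $d>2^n$ and a constant $K$. The largest error in (2) is a continuous function of the coefficients and phases, and it never vanishes. By compactness, it is bounded away from zero whenever $\sum_j|\xi_j|\le K$, however large the shifts are.

### 3.3 Asymmetric Recipes

For an arbitrary $m$-term recipe, Theorem 3.3 gives $d\le2^m$. We can improve this by bounding the dimension of $E$.

**Theorem 3.5.** *If a gate with $d$ distinct eigenvalues has an $m$-term diagonal recipe, then*
$$d\le\binom{2\lfloor m/2\rfloor}{\lfloor m/2\rfloor}.$$

*Proof.* We may assume that all $\xi_j$ are non-zero, so the Hermitian form $\langle v,w\rangle=\sum_j\xi_jv_j\overline{w_j}$ is non-degenerate. By (1),
$$\langle u(a)-u(1),\,u(b)-u(1)\rangle=i\big[(\lambda_a-\lambda_b)-(\lambda_a-\lambda_1)-(\lambda_1-\lambda_b)\big]=0 .$$
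Thus, the span $L$ of the vectors $u(a)-u(1)$ satisfies $L\subseteq L^\perp$, and $\ell:=\dim L\le\lfloor m/2\rfloor$.

Let $F=u(1)+L$. Setting $q=p_1$ in (5) shows that $t$ is an affine function of $x$ on $E$. Hence, dropping $t$ identifies $E$ with an affine subspace of $F\times\overline F$.

Choose affine coordinates $v,w\in\mathbb C^\ell$ on $F$ and $\overline F$, and map $F\times\overline F$ isomorphically onto the Segre variety. The equations of $E$ and the equations $x_jy_j=1$ are all affine in $(v,w,(v_iw_j))$. So $X$ is isomorphic to the intersection of the Segre variety with an affine subspace, and has at most $\binom{2\ell}{\ell}$ components. Now apply Lemma 3.2. ∎

The same degree count is used by Baillieul and Byrnes [13] for the solutions of power-flow equations.

For $m\le3$ we get $d\le2$. Thus, *no* gate with three or more eigenvalues has a three-term shift rule. This contains Koch's no-go theorem [6, Theorem 4.16] and needs no computer algebra. The next case of the bound is attained:

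**Fact 3.6.** *There is a gate with six distinct eigenvalues and a four-term diagonal recipe.*

*Proof.* Let $c_1=\sqrt{3/2}$ and $c_2=\sqrt{5/2}$. To six eigenvalues $\lambda$ we assign points $(v,w)\in\mathbb C^2$ as follows:

| $\lambda$ | $(v,w)$ |
|---|---|
| $\pm\sqrt{1/2}$ | $(1+i\lambda)\,(1/c_1,\ 0)$ |
| $\pm\sqrt{3/2}$ | $(1+i\lambda)\,(0,\ 1/c_2)$ |
| $\pm\sqrt3$ | $(1+i\lambda)\,(c_1/4,\ c_2/4)$ |

In each row, $c_1v+c_2w=1+i\lambda$. Put
$$u=\Big(v+iw,\ v-iw,\ 1-\frac{2v}{c_1},\ 1-\frac{2w}{c_2}\Big),\qquad \xi=\Big(1,\ 1,\ -\frac{c_1^2}{2},\ -\frac{c_2^2}{2}\Big).$$
All entries of $u$ have modulus one. Indeed, $|v\pm iw|=1$ in every row, and the last two entries are $1$, $-\frac{1+i\lambda}{1-i\lambda}$, or (in the third row) $\frac{1-i\lambda}{2}$. For two of these points, the products $v\overline{v'}$ and $w\overline{w'}$ cancel, leaving
$$\sum_j\xi_ju_j\overline{u_j'}=-2+(c_1v+c_2w)+\overline{(c_1v'+c_2w')}=i(\lambda-\lambda').$$
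This is (1). ∎

In particular, symmetry cannot be dropped from the second claim of Theorem 3.3.

### 3.4 Higher Derivatives

The argument is not specific to gradients. Say that a recipe has *order* $r$ if it satisfies Definition 2.1 with $C^{(r)}$ in place of $C'$.

**Theorem 3.7.** *For a diagonal recipe of order $r\ge1$, with $k$ as in Theorem 3.3, we have $d\le r\,2^k$.*

*Proof.* The right-hand side of (1) becomes $i^r(\lambda_a-\lambda_b)^r$. Replace the last coordinate of $p_a$ by $(\lambda_a,\dots,\lambda_a^r)$, call the new coordinates $t_1,\dots,t_r$, and put $t_0=1$. The equation
$$\sum_j\xi_jx_j(p)y_j(q)=i^r\sum_{l=0}^r\binom rl(-1)^{r-l}\,t_l(p)\,t_{r-l}(q)$$
is affine in each argument, so it holds on the affine hull of the $p_a$.

Intersect this hull with the $k$ quadrics and with the variety $\{t_l=t_1^l\text{ for all }l\}$, which has degree $r$. The result contains all $p_a$ and has at most $r2^k$ components. By Lemma 3.1 with $P(z)=(iz)^r$, the coordinate $t_1$ is constant on each of them. ∎

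## 4 Attaining the Bound

A logarithmic bound may look weak, since the rules in [4, 5] can have as many as $d(d-1)$ terms. In this section we show that it cannot be improved, even for shift rules.

### 4.1 Introductory Example

Write $Q_j$ for the projector $|1\rangle\langle1|$ on qubit $j$, and consider $H=3Q_1+4Q_2$. Its positive frequencies are $1,3,4,7$, which suggests an eight-term rule. However, all four satisfy
$$\omega=-3\sin\frac{\pi\omega}{2}+\frac8{\sqrt3}\sin\frac{2\pi\omega}{3},$$
so by (2) four terms suffice. The reason is that a shift by $\pi/2$ leaves the phase $4\theta$ unchanged modulo $2\pi$, while a shift by $2\pi/3$ leaves $3\theta$ unchanged. Thus, we can address the two spiders separately through their shared parameter.

### 4.2 General Construction

To address $n$ spiders separately we use the Chinese remainder theorem, much as in Good's prime-factor Fourier transform [14].

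**Theorem 4.1.** *Let $w_j=k_j/p_j$, for $j=1,\dots,n$, be reduced fractions with pairwise coprime denominators $p_j\ge3$. Then $H=\sum_jw_jQ_j$ has $2^n$ distinct eigenvalues, $(3^n-1)/2$ distinct positive frequencies, and a symmetric $2n$-term shift rule. The absolute values of its $2n$ coefficients sum to at most $\sum_j|w_j|/\cos(\pi/p_j)$.*

*Proof.* Let $N=p_1\cdots p_n$, let $r_j$ be an integer nearest to $p_j/4$, and put $\beta_j=2\pi r_j/p_j$. Since $|\beta_j-\pi/2|\le\pi/p_j$, we have $\sin\beta_j\ge\cos(\pi/p_j)>0$.

The integer $k_jN/p_j$ is invertible modulo $p_j$. So we can choose an integer $t_j$ with $t_jk_jN/p_j\equiv r_j\pmod{p_j}$. Define
$$\alpha_j=\frac{2\pi t_jN}{p_j},\qquad\xi_j=\frac{w_j}{2\sin\beta_j}.$$
Modulo $2\pi$, we have $\alpha_jw_j\equiv\beta_j$ and $\alpha_jw_l\equiv0$ for $l\ne j$.

The frequencies are $\omega=\sum_l\epsilon_lw_l$ with $\epsilon\in\{-1,0,1\}^n$, and they satisfy
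$$\sin(\alpha_j\omega)=\epsilon_j\sin\beta_j .$$
Hence $\sum_j2\xi_j\sin(\alpha_j\omega)=\omega$, which is (2). The same equation recovers $\epsilon$ from $\omega$. Therefore all $3^n$ frequencies are distinct, and so are the $2^n$ eigenvalues. The bound on the coefficients follows from the bound on $\sin\beta_j$. ∎

**Corollary 4.2.** *Let $d\ge2$. Among all gates with $d$ distinct eigenvalues, the least number of non-zero shift magnitudes in a shift rule is exactly $\lceil\log_2d\rceil$. The least number of terms in a symmetric shift rule is exactly $2\lceil\log_2d\rceil$.*

*Proof.* The lower bounds are Theorem 3.3. For the upper bounds, apply Theorem 4.1 with $n=\lceil\log_2d\rceil$ and keep any $d$ of the eigenvalues. ∎

The slopes allowed in Theorem 4.1 are dense in $\mathbb R^n$, as one sees by taking the $p_j$ to be large distinct primes. Furthermore, the saving in terms costs almost no additional shots. Applying the triangle inequality to (1) at the largest frequency shows that every rule for this gate has cost at least $\sum_j|w_j|$, which is the optimum found by Theis [11]. Our cost approaches this value as the $p_j$ grow.

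Koch's generalised rule [6, Theorem 4.13] has $2n$ terms for $n$ spiders whose slopes agree up to sign. Theorem 4.1 achieves the same count for a dense set of unequal slopes.

### 4.3 Equally Spaced Frequencies

For comparison, we recall why no such saving is possible for equally spaced frequencies. The argument is the classical one for quadrature formulas.

**Fact 4.3.** *If $0,\pm1,\dots,\pm R$ are frequencies of a gate, then every shift rule for it has at least $2R$ terms.*

*Proof.* Put $\zeta_j=e^{i\alpha_j}$. By (1), we have $\sum_j\xi_jf(\zeta_j)=if'(1)$ for every Laurent polynomial $f$ with exponents between $-R$ and $R$. If $m<2R$, we may take
$$f(z)=z^{-R}(z-1)\prod_{j:\,\zeta_j\ne1}(z-\zeta_j).$$
Then the left-hand side vanishes, but $f'(1)\neq0$. ∎

For example, the slopes $w_j=3^{j-1}$ require $3^n-1$ terms, although gates with arbitrarily close slopes need only $2n$.

Equal slopes are the case of Koch's differentiation gadget. Here, we can determine the optimum for both kinds of recipe.

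**Corollary 4.4.** *For $H=Q_1+\dots+Q_n$, the shortest shift rule has $2n$ terms, and the shortest symmetric diagonal recipe has $2\lceil\log_2(n+1)\rceil$ terms.*

*Proof.* The first claim follows from Fact 4.3 and [6, Theorem 4.13]. The lower bound in the second is Theorem 3.3 with $d=n+1$.

For the upper bound, decompose the generator as in [7]. Write $H=\sum_l2^lB_l$, where $B_l$ projects onto the basis states whose Hamming weight has $l$-th binary digit 1. There are $\lceil\log_2(n+1)\rceil$ such digits, and $V_l=e^{i\pi B_l/2}$ with $\xi_l=2^{l-1}$ satisfies (2). ∎

## 5 Beating the Product Rule

All symmetric recipes constructed so far spend at least two terms per spider. We now show that this pattern fails in general. After deriving lower bounds on $s(H)$, we first treat diagonal recipes and then shift rules.

### 5.1 Counting Spiders

Koch shows that two spiders are needed for eigenvalues $-\lambda,0,\lambda$ [6, Section 4.1.2]. We need the following variants, which rest on a standard algebraic independence argument.

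**Lemma 5.1.** *Let $\lambda_1,\dots,\lambda_d$ be the distinct eigenvalues of $H$. Then $s(H)=d-1$ in each of the following cases:*

1. *The differences $\lambda_2-\lambda_1,\dots,\lambda_d-\lambda_1$ are linearly independent over $\mathbb Q$.*
2. *We have $d=4$, and the ten sums $\lambda_a+\lambda_b$ with $a\le b$ are distinct.*

*Proof.* By (4), it suffices to rule out $s\le d-2$. Taking diagonal entries of (3) in an eigenbasis gives
$$e(\theta):=(e^{i\lambda_a\theta})_{a=1}^d=g(\theta)\,A\,\mu(z(\theta)).$$
Here $A$ is a constant $d\times2^s$ matrix, $z_j=e^{if_j}$, and $\mu(z)$ is the vector of multilinear monomials in $z_1,\dots,z_s$. We use that exponentials with distinct exponents are linearly independent.

In the first case, the polynomial map $(g,z)\mapsto gA\mu(z)$ has $s+1<d$ arguments, so a non-zero polynomial vanishes on its image. The image is closed under scaling, so we may take this polynomial to be homogeneous. But distinct monomials of equal degree in the entries of $e(\theta)$ have distinct exponents, which is a contradiction.

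In the second case, we may assume $s=2$ by adding unused variables. The vectors $e(\theta)$ span $\mathbb C^4$, so $A$ is invertible. The relation $\mu_{00}\mu_{11}=\mu_{01}\mu_{10}$ therefore yields a non-zero quadratic form vanishing on all $e(\theta)$. This is impossible, since the ten products $e^{i(\lambda_a+\lambda_b)\theta}$ are linearly independent. ∎

### 5.2 An Exponential Saving for Diagonal Recipes

The idea is to deform the product rule for $n$ independent spiders, so that the recipe survives but all additive relations between the eigenvalues break.

Let $h(v)=\sqrt{1-v^2}$. For a vector $b\in\mathbb R^n$, a real symmetric $n\times n$ matrix $J$, and signs $\sigma\in\{\pm1\}^n$, consider the system
$$y_j=\sigma_j\,h\big(b_j+(Jy)_j\big),\qquad j=1,\dots,n.\tag{6}$$
Let $b^0=(\tfrac12,\dots,\tfrac12)$. At $(b,J)=(b^0,0)$, the right-hand side does not depend on $y$. By the implicit function theorem, there is an open ball around this point on which each of the $2^n$ systems has a real-analytic solution $y^\sigma(b,J)$. We define
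$$\lambda_\sigma=b\cdot y^\sigma .$$

**Lemma 5.2.** *If real constants $q_\sigma$ satisfy $\sum_\sigma q_\sigma=0$, and $\sum_\sigma q_\sigma\lambda_\sigma$ vanishes on the whole ball, then all $q_\sigma$ are zero.*

*Proof.* See Appendix A.1. ∎

**Theorem 5.3.** *For every $n\ge1$, there is an $n$-qubit gate with $s(H)=2^n-1$ that has a symmetric $2n$-term diagonal recipe. Conversely, every gate with such a recipe satisfies $s(H)\le2^n-1$.*

*Proof.* Put $x^\sigma=b+Jy^\sigma$. By (6), we can write $x_j^\sigma+iy_j^\sigma=e^{i\phi_j(\sigma)}$. Since $J$ is symmetric,
$$\sum_{j=1}^n\sin\big(\phi_j(\sigma)-\phi_j(\tau)\big)=y^\sigma\cdot x^\tau-x^\sigma\cdot y^\tau=b\cdot y^\sigma-b\cdot y^\tau=\lambda_\sigma-\lambda_\tau .$$
This is (2) with $\xi_j=\frac12$. So for every $(b,J)$ in the ball, $H=\mathrm{diag}(\lambda_\sigma)$ has a symmetric $2n$-term diagonal recipe.

For each non-zero rational vector $q$ with $\sum_\sigma q_\sigma=0$, Lemma 5.2 shows that the analytic function $\sum_\sigma q_\sigma\lambda_\sigma$ vanishes only on a set of measure zero. There are countably many such $q$. Thus, for almost all $(b,J)$, the $2^n$ eigenvalues are distinct and satisfy the first condition of Lemma 5.1, giving $s(H)=2^n-1$.

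The converse follows from Theorem 3.3 and (4). ∎

For these gates, the product rule has at least $2^{n+1}-2$ terms on every ZX diagram, compared with $2n$ for our recipe.

### 5.3 A Saving for Shift Rules

The unitaries in Theorem 5.3 need not be shifts of the gate itself. For $n=2$, we can arrange that they are.

**Theorem 5.4.** *There is a two-qubit gate with $s(H)=3$ that has a symmetric four-term shift rule.*

*Proof.* See Appendix A.2. ∎

Thus, the product rule needs at least six terms for this gate, while four shifts suffice. By Theorem 3.5, four is optimal.

## 6 Discussion

### 6.1 Summary of Results

We extended Koch's no-go theorem to arbitrary gates. A symmetric shift rule or diagonal recipe with $2n$ terms can handle at most $2^n$ distinct eigenvalues, and shift rules attain this number for every $n$. We also showed that two terms per spider is not a lower bound. It fails for shift rules on two qubits, and it fails by an exponential margin for diagonal recipes.

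### 6.2 Discussion and Future Work

**Asymmetric rules.** Without symmetry, we have not determined the exact minimum. Among gates with $d$ eigenvalues, the shortest shift rule has between $\lceil\log_2d\rceil$ and $2\lceil\log_2d\rceil$ terms. Fact 3.6 shows that any proof of the larger value would have to use more than equation (1) with arbitrary phases.

**Non-commuting recipes.** Our lower bounds do not extend to arbitrary unitaries. For example, let $H=\frac1n\sum_jZ_j$, which has $n+1$ eigenvalues and anticommutes with $X^{\otimes n}$. The matrices $R_\pm=H\pm\sqrt{I-H^2}\,X^{\otimes n}$ are Hermitian involutions with average $H$. The non-commutative decomposition method of [7] then gives a four-term recipe for every $n$.

**Spiders and shifts.** We do not know whether shift rules can beat the product rule by an unbounded factor. Theorem 5.4 only gives the factor $3/2$.

**Practical use.** The shifts in Theorem 4.1 grow with the product of the denominators, so the slopes must be known very precisely. Also, we have not bounded the circuit depth of the unitaries in Theorem 5.3. These constructions are therefore best read as limits on what lower bounds can say.

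## A Additional Proofs

### A.1 Proof of Lemma 5.2

For $S\subseteq\{1,\dots,n\}$, write $\sigma^S=\prod_{j\in S}\sigma_j$. For every non-empty $S$, we find a Taylor coefficient of $\lambda_\sigma$ at $(b^0,0)$ that equals $c_S\sigma^S$, with $c_S\neq0$ independent of $\sigma$. The hypotheses then give $\sum_\sigma q_\sigma\sigma^S=0$ for all $S$, including $S=\emptyset$. Since the functions $\sigma^S$ form a basis, this forces $q=0$.

Write
$$h_0=h(\tfrac12)=\tfrac{\sqrt3}{2},\qquad h_1=h'(\tfrac12)=-\tfrac1{\sqrt3},\qquad h_2=h''(\tfrac12)=-h_0^{-3}.$$
For $J=0$ we have $\lambda_\sigma=\sum_j\sigma_jb_jh(b_j)$. The derivative in $b_j$ at $b^0$ is $\sigma_j(h_0+\frac12h_1)=\sigma_j/\sqrt3$, which settles $S=\{j\}$.

Now let $|S|=k\ge2$, and relabel so that $S=\{1,\dots,k\}$. Fix $b=b^0$. Set $J_{l,l+1}=J_{l+1,l}=\tau_l$ for $1\le l<k$, and set all other entries of $J$ to zero. We compute the coefficient of $\tau_1\cdots\tau_{k-1}$, so we may work modulo all $\tau_l^2$. The $y_j$ with $j>k$ are constant and do not contribute.

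Let $R_1=y_1$, and for $2\le l\le k$ let $R_l$ be the value of $y_l$ at $\tau_{l-1}=0$. Setting $\tau_{l-1}=0$ decouples the indices $l,\dots,k$ from the others, so $R_l$ depends only on $\tau_l,\dots,\tau_{k-1}$. Since $\tau_ly_{l+1}=\tau_lR_{l+1}$ modulo $\tau_l^2$, equation (6) gives
$$R_k=\sigma_kh_0,\qquad R_l=\sigma_l(h_0+h_1\tau_lR_{l+1})\quad(l<k).$$
Thus, the coefficient of $\tau_l\cdots\tau_{k-1}$ in $R_l$ is $\sigma_l\cdots\sigma_k\,h_0h_1^{k-l}$.

Symmetrically, let $L_k=y_k$, and for $l<k$ let $L_l$ be the value of $y_l$ at $\tau_l=0$. The coefficient of $\tau_1\cdots\tau_{l-1}$ in $L_l$ is $\sigma_1\cdots\sigma_l\,h_0h_1^{l-1}$.

It follows that $y_1$ and $y_k$ each contribute $\sigma^Sh_0h_1^{k-1}$. For $1<l<k$, we have
$$y_l=\sigma_l\big(h_0+h_1(\tau_{l-1}L_{l-1}+\tau_lR_{l+1})+h_2\,\tau_{l-1}\tau_lL_{l-1}R_{l+1}\big),$$
which contributes $\sigma^Sh_2h_0^2h_1^{k-3}$. Summing and multiplying by $b_j=\frac12$ yields
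$$c_S=\tfrac12h_1^{k-3}\big(2h_0h_1^2+(k-2)h_2h_0^2\big)=\frac{(5-2k)\,h_1^{k-3}}{2\sqrt3}\ne0 .\qquad∎$$

### A.2 Proof of Theorem 5.4

We first construct a family of four-term diagonal recipes. Then we turn its two unitaries into shifts, one after the other. Operations on vectors in $\mathbb R^4$ are entrywise.

**Step 1: A family of recipes.** For $\phi\in\mathbb R^4$, put $x=\cos\phi$ and $y=\sin\phi$. If $1,x,y,xy$ are linearly independent, there is a unique expansion
$$y^2=e_1xy+e_2x+e_3y+e_4 .$$
Call $\phi$ *good* if this independence holds, $e_1e_2e_3\neq0$, and the numbers
$$A=\frac{e_3}{e_1},\qquad B=\frac{e_3}{e_2},\qquad T=\frac{2e_3}{e_1e_2}$$
satisfy $1-T-B^2>0$. In that case, put $\kappa=\sqrt{1-T-B^2}$. The set of good vectors is open and invariant under $2\pi\mathbb Z^4$.

This set is non-empty. Consider
$$f(v)=\sin^2v-10\cos v\sin v-2\cos v-\sin v .$$
At the odd multiples of $\pi/4$, the second summand alternates between $\pm5$, and the others total less than 3 in absolute value. So $f$ has four distinct zeros modulo $2\pi$, which we take as the entries of $\phi$.

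Every trigonometric polynomial of degree at most two that vanishes at these four points is a multiple of $f$. Since $f$ has a $\cos2v$ term, and combinations of $1,\cos v,\sin v,\cos v\sin v$ do not, the vectors $1,x,y,xy$ are independent. Here $(e_1,e_2,e_3,e_4)=(10,2,1,0)$, so $1-T-B^2=0.65$ and $\phi$ is good.

For any good $\phi$, we have $2A=Te_2$, $2B=Te_1$ and $2AB=Te_3$. Together with $x^2=1-y^2$, this gives
$$(x+A+By)^2+\kappa^2y^2=1+A^2-Te_4=:\rho^2 .$$
The constant is positive because $y\ne0$. Hence, we can write $x+A+By+i\kappa y=\rho e^{i\psi}$ with $\psi\in\mathbb R^4$. Multiplying entry $a$ by the conjugate of entry $b$ and taking imaginary parts yields
$$\rho^2\sin(\psi_a-\psi_b)=\kappa\sin(\phi_a-\phi_b)+\kappa A\,(y_a-y_b).\tag{7}$$

**Step 2: The first shift.** Choose a box $I_1\times\dots\times I_4$ of good vectors, with non-empty interior, such that $|\cos|$ is bounded away from zero on each $I_a$. For large $\alpha>0$, the function $\alpha\sin v-v$ has non-zero derivative on each $I_a$ and varies by more than $2\pi$ there. So it takes a value in $2\pi\mathbb Z$ on each $I_a$. Adding these values to the corresponding points, we obtain a good vector $\lambda$ with
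$$\lambda=\alpha\sin\lambda+\beta\tag{8}$$
for $\beta=0$, such that no entry of $1-\alpha\cos\lambda$ vanishes.

By the implicit function theorem, (8) defines a smooth family of good vectors $\lambda(\alpha,\beta)$ near this point. With $x=\cos\lambda$ and $y=\sin\lambda$, we have
$$\partial_\alpha\lambda=\frac{y}{1-\alpha x},\qquad\partial_\beta\lambda=\frac1{1-\alpha x}.$$
Multiplying $\partial_\alpha\lambda,\ \partial_\beta\lambda,\ 1,\ \lambda$ by $1-\alpha x$ gives $y,\ 1,\ 1-\alpha x,\ (\alpha y+\beta)(1-\alpha x)$. These have the same span as $1,x,y,xy$. Hence, $\partial_\alpha\lambda,\partial_\beta\lambda,1,\lambda$ are linearly independent.

In particular, after relabelling we have $\lambda_1\ne\lambda_2$. Define the *shape* of a vector $v$ with $v_1\neq v_2$ by
$$\mathrm{sh}(v)=\Big(\frac{v_3-v_1}{v_2-v_1},\ \frac{v_4-v_1}{v_2-v_1}\Big).$$
The kernel of its differential at $v$ is spanned by $1$ and $v$. Thus, $(\alpha,\beta)\mapsto\mathrm{sh}(\lambda(\alpha,\beta))$ is a local diffeomorphism, and we can use the shape $z\in\mathbb R^2$ to parametrise the family.

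The shapes for which two of the ten sums $\lambda_a+\lambda_b$ coincide lie on finitely many lines. Within the range of our parametrisation, choose a closed disc $D$ with rational centre that avoids these lines. Apply Step 1 with $\phi=\lambda(z)$. Since $D$ is simply connected, we can choose $\psi(z)$ continuously on $D$.

**Step 3: The second shift.** The centre of $D$ equals $\mathrm{sh}(k)$ for some $k\in\mathbb Z^4$. As the integer $N$ tends to infinity, the continuous maps
$$z\longmapsto\mathrm{sh}\big(\psi(z)+2\pi Nk\big)=\mathrm{sh}\Big(k+\frac{\psi(z)}{2\pi N}\Big)$$
converge uniformly on $D$ to this centre. For large $N$ they map $D$ into itself, so Brouwer's theorem provides a fixed point $z$.

At this point, $\psi+2\pi Nk$ and $\lambda$ have the same shape. Hence $\psi+2\pi Nk=\gamma\lambda+\eta$ for real numbers $\gamma,\eta$. Substituting this and (8) into (7) shows that every difference $\omega=\lambda_a-\lambda_b$ satisfies
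$$\omega=\frac{\alpha\rho^2}{\kappa A}\sin(\gamma\omega)-\frac{\alpha}{A}\sin\omega .$$
By (2), this is a symmetric shift rule for $H=\mathrm{diag}(\lambda_1,\dots,\lambda_4)$ with shifts $\pm1$ and $\pm\gamma$. Since $z\in D$, the ten sums are distinct, and Lemma 5.1 gives $s(H)=3$. ∎
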